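\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vol}{\operatorname{vol}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{The Capacity Region of the Symmetric Restricted Y-Channel with Many Users, up to a Vanishing Fraction of Its Volume}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Gaussian network is studied in which $K$ users exchange $K(K-1)$ private messages through one relay. An explicit polytope is shown to contain the capacity region for every $K$. Suppose that the gains are equal, that the encoders are restricted (non-adaptive), and that the users are not too weak relative to the relay. Then, for large $K$, all but a fraction $K^{-1/20}$ of the volume of this polytope is achievable. The result holds at finite signal-to-noise ratio and has no additive gap. For arbitrary nonzero gains, with general or restricted encoders, the same volume statement holds for the degrees-of-freedom (DoF) region. The known bounds are far from the DoF region when $K$ is large: cyclic strategies reach an exponentially small fraction of its volume, and it fills an exponentially small fraction of the region given by the genie-aided bounds.
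\end{abstract}

\section{Introduction}

In a multi-way channel every node both sends and receives. The subject began with the two-way channel \cite{Shannon}. When the two nodes are connected through a relay, the Gaussian capacity is known within half a bit \cite{Nam}. Relaying among more users was studied in \cite{Gunduz} for multicast messages and in \cite{Lee} for private messages. The latter network is called the Y-channel.

Chaaban, Sezgin and Avestimehr \cite{CSA} approximated the sum-capacity of the three-user single-antenna Y-channel. They distinguished general encoders, which may use past received symbols, from restricted encoders, which may not. They also found that cut-set bounds must be supplemented by genie-aided bounds. The sum-capacity for $K$ users was approximated in \cite{CSA2}. It is approached by letting the two strongest users talk and silencing the others, so it says little about a network in which everyone has traffic. That requires the capacity region.

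The region was found within a constant gap for three users in \cite{CS1}, using bi-directional, cyclic and uni-directional strategies. The deterministic four-user case was solved in \cite{Zewail}. For $K$ users, the genie-aided argument gives one bound for each ordering of the users \cite{CS2}. These are the acyclic subgraph bounds of index coding \cite{BarYossef}, and the downlink is the index coding problem studied in \cite{Neely,Yu}. An example in \cite{Neely} shows that cyclic codes need not meet these bounds. Index coding in general is as hard as network coding \cite{Effros}, so a simple formula for the whole region is not to be expected.

In this paper we show that a simple formula is nevertheless correct for almost all rate tuples. Let $R_{jk}$ be the rate from user $j$ to user $k$, and let $R_\Sigma$ be the sum-rate. For restricted encoders, common gain $h$ and relay power $P_r$, the formula is
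\begin{equation}\label{eq:main}
R_\Sigma+\frac13\sum_{j<k}|R_{jk}-R_{kj}|+\frac1{2\sqrt3}\sum_j\Big|\sum_{k\ne j}(R_{jk}-R_{kj})\Big|\le\log(1+h^2P_r).
\end{equation}
Every achievable tuple satisfies \eqref{eq:main}. If $K$ is large and the user power $P$ satisfies $\sqrt K\,h^2P\ge1+h^2P_r$, then a uniformly chosen nonnegative solution of \eqref{eq:main} is achievable with probability at least $1-K^{-1/20}$. After normalization, the same statement holds for the DoF region with arbitrary nonzero gains and either type of encoder.

A statement about volume is much stronger than a match of leading terms. The region has dimension $K(K-1)$, so a uniform relative loss of $1/K$ would leave almost none of its volume. The bounds have to agree to relative order $o(K^{-2})$. To obtain this precision, we decompose a typical traffic matrix with no remainder into pairs, triangles, and product codes that involve $\Theta(\log K)$ users each.

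Several tools are borrowed. The outer bound uses the guessing-game view of index coding \cite{Riis} and the copy argument of Zhang and Yeung \cite{ZY}. It applies them along a chain of extremal auxiliary variables, which imitates the Harder--Narasimhan filtration \cite{HN} (see \cite{Randriam} for linear codes). The inner bound uses compute-and-forward \cite{NG} and the product codes of Elias \cite{Elias}. Correcting an approximate triangle decomposition by local signed modifications is an idea from \cite{Barber}. Our volume estimate starts from a Fourier integral, as in \cite{BH}.

Section \ref{sec:model} gives the model. The outer and inner bounds are in Sections \ref{sec:outer} and \ref{sec:inner}, and the gap between them is bounded in Section \ref{sec:gap}. Section \ref{sec:compare} compares them with known bounds, and Section \ref{sec:summary} concludes. We write $C(x)=\frac12\log(1+x)$ with $\log$ in base 2, $x^+=\max\{x,0\}$, and $x^-=(-x)^+$. All constants in $O(\cdot)$ are absolute.

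\section{System Model}\label{sec:model}

For each ordered pair $j\ne k$ in $\{1,\dots,K\}$, user $j$ has a message $m_{jk}$ of rate $R_{jk}$ for user $k$. The messages are independent and uniform. We collect them in $\vec m$, and their rates in $\vec R\in\mathbb R_+^d$, where $d=K(K-1)$. All nodes are full-duplex. At time $i$, the relay and user $j$ receive
\begin{equation}
Y_{ri}=\sum_jh_jX_{ji}+Z_{ri},\qquad Y_{ji}=h_jX_{ri}+Z_{ji}.
\end{equation}
The noises are independent $\mathcal N(0,1)$, and $h_1^2\ge\dots\ge h_K^2>0$. Each user has average power $P$ and the relay has average power $P_r$. The relay input $X_{ri}$ is a function of $Y_r^{i-1}$. There are two types of user encoders, as in \cite{CSA}.
\begin{itemize}
\item[1)] General: $X_{ji}$ is a function of the messages of user $j$ and of $Y_j^{i-1}$.
\item[2)] Restricted: $X_{ji}$ is a function of the messages of user $j$ alone.
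\end{itemize}
User $j$ decodes its incoming messages from $Y_j^n$ and its outgoing messages. The closures of the sets of rate tuples achievable with vanishing average error probability are $\mathcal C_g$ and $\mathcal C_r\subseteq\mathcal C_g$. The DoF regions $\mathcal D_g$ and $\mathcal D_r$ consist of the limits of $\vec R/C(P)$ over achievable $\vec R$, as $P=P_r\to\infty$ with the gains fixed.

\begin{definition}
For a rate tuple $\vec R$, let
\[
D_{jk}=R_{jk}-R_{kj},\qquad B_j=\sum_{k\ne j}D_{jk},\qquad J=\frac12\sum_j|B_j|.
\]
We call $B_j$ the net flow of user $j$ and $J$ the imbalance. Define
\begin{equation}\label{eq:Lambda}
\Lambda(\vec R)=\sum_{j<k}\Big(\min\{R_{jk},R_{kj}\}+\frac23|D_{jk}|\Big)+\frac{J}{2\sqrt3},
\qquad \mathcal P=\{\vec R\in\mathbb R_+^d:\Lambda(\vec R)\le1\}.
\end{equation}
\end{definition}
The left side of \eqref{eq:main} equals $2\Lambda(\vec R)$. Hence $\Lambda$ is convex and $\mathcal P$ is a polytope.

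\section{Outer Bound}\label{sec:outer}

Given all received signals, the outgoing messages of each user determine its incoming messages. The following lemma limits the uncertainty that can remain under such constraints.

\begin{lemma}\label{lem:entropy}
Consider a loopless digraph with at most one arc between any two vertices. Let each arc $e$ carry a finitely valued random variable $X_e$ with $H(X_e)\le c_e$. Suppose that at every vertex, the variables on the entering arcs are functions of those on the leaving arcs. Then $X=(X_e)_e$ satisfies
\begin{equation}
3H(X)\le\sum_ec_e-\frac{\sqrt3}{2}J_c,\qquad\text{where}\quad
J_c=\frac12\sum_v\Big|\sum_{e\text{ leaves }v}c_e-\sum_{e\text{ enters }v}c_e\Big|.
\end{equation}
\end{lemma}
\begin{proof}
See Appendix \ref{app:entropy}.
\end{proof}

\begin{theorem}\label{thm:outer}
For all $K$, all gains and all powers,
\[
\mathcal C_g\subseteq C\Big(P_r\sum_jh_j^2\Big)\,\mathcal P,\qquad \mathcal C_r\subseteq C(h_1^2P_r)\,\mathcal P.
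\]
\end{theorem}
\begin{proof}
Let $\vec Y=(Y_1^n,\dots,Y_K^n)$. Condition on a value of $\vec Y$ and on correct decoding by all users, and place $m_{jk}$ on the arc $j\to k$. The functional constraints of Lemma \ref{lem:entropy} then hold exactly.

For each pair of users, subdivide the arc of smaller rate by a new vertex, and place its message on both halves. The new digraph satisfies all hypotheses of the lemma. Its total rate is $R_\Sigma+\sum_{j<k}\min\{R_{jk},R_{kj}\}$, and its imbalance is still $J$. So the conditional entropy of $\vec m$ is at most
\[
\frac n3\Big(R_\Sigma+\sum_{j<k}\min\{R_{jk},R_{kj}\}-\frac{\sqrt3}2J\Big)=n\big(R_\Sigma-\Lambda(\vec R)\big).
\]
If $\epsilon_n$ is the error probability, it follows that $H(\vec m|\vec Y)\le1+n\epsilon_nR_\Sigma+n(R_\Sigma-\Lambda(\vec R))$. Therefore $n\Lambda(\vec R)\le I(\vec m;\vec Y)+o(n)$.

Write $\vec Y_i$ and $\vec Z_i$ for the downlink outputs and noises at time $i$. The noise $\vec Z_i$ is independent of $(\vec m,\vec Y^{i-1},X_{ri})$, so
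\[
I(\vec m;\vec Y)\le\sum_{i=1}^n\big[h(\vec Y_i)-h(\vec Z_i)\big]\le nC\Big(P_r\sum_jh_j^2\Big).
\]
This proves the first inclusion.

With restricted encoders, no transmitted signal depends on the downlink noises. The error probability of user $j$ then depends only on the law of $(\vec m,Y_j^n)$. We may therefore replace $Y_{ji}$ by $(h_j/h_1)Y_{1i}$ plus independent Gaussian noise of variance $1-h_j^2/h_1^2$. The total error probability still vanishes, and now $I(\vec m;\vec Y)=I(\vec m;Y_1^n)\le nC(h_1^2P_r)$.
\end{proof}

\section{Inner Bound: Pairs, Triangles and Product Codes}\label{sec:inner}

A \emph{strategy} assigns message symbols from a large prime field $\mathbb F_p$ to some ordered pairs of users. It also specifies linear forms in these symbols, from which each participant can recover its incoming symbols using its outgoing ones. The numbers of symbols form the \emph{rate vector} of the strategy, and the number of forms is its \emph{load}. Both can be scaled by a common factor.

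\subsection{Known strategies}
The uni-directional strategy sends one symbol with load 1. The bi-directional strategy exchanges two symbols through their sum, also with load 1. The triangle strategy sends symbols $w_1,w_2,w_3$ around a directed triangle through $w_1+w_2$ and $w_2+w_3$, with load 2 \cite{CS1}. Only the first of these can carry imbalance, and it is too costly: its load is 1, whereas $\Lambda=\frac23+\frac1{2\sqrt3}<1$.

\subsection{The product strategy}
Let $G$ be an $\ell\times\ell$ matrix of zeros and ones. Let $\alpha,\beta$ be rational probability vectors such that
\begin{equation}\label{eq:game}
\sum_jG_{ij}\beta_j=r\ \text{ for all }i,\qquad\sum_i\alpha_iG_{ij}=r\ \text{ for all }j.
\end{equation}
A \emph{placement} consists of users $p_1,\dots,p_\ell$ and $q_1,\dots,q_\ell$ with $p_i\ne q_j$ for all $i,j$. Its rate vector sends $\alpha_i\beta_j$ from $p_i$ to $q_j$ if $G_{ij}=1$, and from $q_j$ to $p_i$ otherwise. The total rate is 1. With $\tau=2r-1$, position $p_i$ has net flow $\tau\alpha_i$ and position $q_j$ has net flow $-\tau\beta_j$.

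\begin{lemma}\label{lem:product}
This rate vector is served with load $1-r(1-r)=(3+\tau^2)/4$.
\end{lemma}
\begin{proof}
Choose $N$ so that all $N\alpha_i$ and $N\beta_j$ are integers, and take $p\ge N$. Arrange the symbols in an $N\times N$ array $W$, in which $p_i$ owns $N\alpha_i$ rows and $q_j$ owns $N\beta_j$ columns. By \eqref{eq:game}, the owner of a row wants $(1-r)N$ of its entries and knows the others. The owner of a column wants $rN$ of its entries and knows the others.

Let $V_1$ and $V_2$ be Vandermonde matrices with $N$ distinct nodes, having $(1-r)N$ and $rN$ rows respectively. Every user can decode from $(WV_1^T,V_2W)$. The kernel of this linear map is $\ker V_2\otimes\ker V_1$, of dimension $r(1-r)N^2$. Hence $(1-r(1-r))N^2$ forms suffice.
\end{proof}

The load can be written as
\begin{equation}\label{eq:excess}
\frac{3+\tau^2}4=\frac23+\frac\tau{2\sqrt3}+\frac14\Big(\tau-\frac1{\sqrt3}\Big)^2.
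\end{equation}
It would equal $\Lambda$ at $\tau=1/\sqrt3$, but $\tau$ is rational. We therefore need small matrices that approximate this value very well.

\begin{lemma}\label{lem:game}
For each $M\ge1$ there is a solution of \eqref{eq:game} with $\ell=3M+2$, $\tau\ge1/\sqrt3$ and
$\delta\triangleq(\tau-1/\sqrt3)^2/(4\tau)\le193^{-M}$.
\end{lemma}
\begin{proof}
Let $\omega=r/(1-r)$. We use two operations, each of which increases $\ell$ by one.
\begin{itemize}
\item[A)] Replace $G$ by $\big(\begin{smallmatrix}G&0\\0&1\end{smallmatrix}\big)$, append $r$ to $\alpha$ and to $\beta$, and normalize. Then $r$ becomes $r/(1+r)$, so $\omega$ becomes $\omega/(1+\omega)$.
\item[B)] Replace $G$ by $\big(\begin{smallmatrix}G&1\\1&0\end{smallmatrix}\big)$, append $1-r$ to $\alpha$ and to $\beta$, and normalize. Then $r$ becomes $1/(2-r)$, so $\omega$ becomes $\omega+1$.
\end{itemize}
Start from $G=(1)$, apply the sequence A, B, B a total of $M$ times, and finish with B. The first round gives $\omega=3$. Each further round applies the increasing map $\omega\mapsto2+\omega/(1+\omega)$. This map fixes $1+\sqrt3$ and has derivative at most $(2-\sqrt3)^2$ above that point. So the final value satisfies
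\[
0\le\omega-(2+\sqrt3)\le(2-\sqrt3)^{2M-1}.
\]
Since $\tau=(\omega-1)/(\omega+1)$, we get $0\le\tau-1/\sqrt3\le(2-\sqrt3)^{2M}$. Finally, $4\tau>1$ and $(2+\sqrt3)^4>193$.
\end{proof}

From now on $K$ is large, $M=\lfloor0.14\log K\rfloor$, and $G$ is the matrix of Lemma \ref{lem:game}. Since $0.14\log193>1.06$,
\begin{equation}\label{eq:delta}
\delta=O(K^{-1.06}).
\end{equation}

\subsection{Transmission over the Gaussian channel}
Let $\mathcal L$ be the set of nonnegative combinations of rate vectors of the four strategies above that satisfy two conditions:
\begin{itemize}
\item the total load is at most 1;
\item for each user, the strategies in which it participates have total load at most $K^{-1/2}$.
\end{itemize}
This is a polytope that depends only on $K$.

\begin{theorem}\label{thm:inner}
For all gains and powers, $\underline C\,\mathcal L\subseteq\mathcal C_r$, where
$\underline C=\min\big\{C(h_K^2P_r),\ \big[\tfrac12\log(\sqrt K\,h_K^2P)\big]^+\big\}$.
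\end{theorem}
\begin{proof}
We use the following case of compute-and-forward \cite[Thms.~1 and 2]{NG}. Suppose that several users transmit with power $P'$ over unit gains and unit noise. At any rate below $\frac12\log P'$, the receiver can reliably decode the sum over $\mathbb F_p$ of their messages, with $p$ and the block length arbitrarily large. One nested lattice code serves any finite collection of such sets of users.

Give each strategy a fraction of time equal to its load. Every linear form is a sum of terms, each known to one participant. User $j$ encodes its term and scales the codeword by $h_K/h_j$. It is active for at most a fraction $K^{-1/2}$ of the time, so we can take $P'=\sqrt K\,h_K^2P$. The relay decodes the forms and sends them in the next frame as a common message, which all users can decode at any rate below $C(h_K^2P_r)$. The loss due to the delay vanishes over many frames. No encoder uses received symbols.
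\end{proof}

Taking equal gains and large $P$ in Theorems \ref{thm:outer} and \ref{thm:inner} shows that $\mathcal L\subseteq\mathcal P$.

\section{Bounding the Gap between the Outer and Inner Bounds}\label{sec:gap}

Let $\lambda(\vec R)=\inf\{t>0:\vec R\in t\mathcal L\}$. Both $\lambda$ and $\Lambda$ are homogeneous of degree one. Hence $\int_{\mathbb R_+^d}e^{-\lambda}=d!\vol\mathcal L$ and $\int_{\mathbb R_+^d}e^{-\Lambda}=d!\vol\mathcal P$, which gives
\begin{equation}\label{eq:ratio}
\frac{\vol\mathcal L}{\vol\mathcal P}=\E\,e^{-(\lambda(\vec R)-\Lambda(\vec R))},
\end{equation}
where $\vec R$ has density proportional to $e^{-\Lambda}$ on $\mathbb R_+^d$. Under this law $\Lambda$ is of order $K^2$. We must show that $\lambda-\Lambda$ tends to zero.

\subsection{Typical rate tuples}
Put $L=\ln^2K$, $\eta=K^{-1/10}$ and $\rho=\frac12e^{-0.04}$. Since $\ell\le0.42\log K+2$ and $\log(1/\rho)<1.06$, we have
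\begin{equation}\label{eq:rho}
\rho^\ell\ge K^{-0.45}
\end{equation}
for large $K$. Draw an arc $u\to v$ whenever $D_{uv}>0$, and call it \emph{heavy} if $D_{uv}\ge0.06$. For a set $\mathcal W$ of users and signs $\sigma\in\{\pm1\}^{\mathcal W}$, let
\[
\mathcal N(\mathcal W,\sigma)=\{v\notin\mathcal W:\ \sigma_wD_{vw}\ge0.06\text{ for all }w\in\mathcal W\}.
\]
These are the users joined to $\mathcal W$ by heavy arcs in prescribed directions. Below, $1\pm\eta$ denotes a number in $[1-\eta,1+\eta]$.

\begin{definition}
A rate tuple is typical if the following conditions hold.
\begin{itemize}
\item[(T1)] All $|D_{uv}|$, $|B_u|$ and $\min\{R_{uv},R_{vu}\}$ are at most $L$, and $J=2\sqrt3K(1\pm\eta)$.
\item[(T2)] For all $u\ne v$, $\sum_{w\ne u,v}D_{vw}^+D_{wu}^+=\frac9{16}K(1\pm\eta)$.
\item[(T3)] For $1\le|\mathcal W|\le\ell$ and every $\sigma$, the set $\mathcal N=\mathcal N(\mathcal W,\sigma)$ has size $\rho^{|\mathcal W|}K(1\pm\eta)$. Moreover, both $\sum_{v\in\mathcal N}B_v^+$ and $\sum_{v\in\mathcal N}B_v^-$ equal $2\sqrt3\rho^{|\mathcal W|}K(1\pm\eta)$.
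\end{itemize}
\end{definition}

\begin{lemma}\label{lem:typical}
For large $K$, a tuple with density proportional to $e^{-\Lambda}$ is typical with probability at least $1-1/K$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:typical}.
\end{proof}

\subsection{Exact decomposition}
The bi-directional strategy serves $\min\{R_{uv},R_{vu}\}$ in both directions and leaves the traffic $D^+$. The next two lemmas serve $D^+$ with no remainder.

\begin{lemma}\label{lem:place}
For large $K$ and typical $\vec R$, there is a nonnegative combination $F$ of product strategies with total rate $J/\tau$ and net flows $(B_v)_v$. It uses only heavy arcs, and $F_{uv}\le K^{-1/2}$ on each of them.
\end{lemma}
\begin{proof}
See Appendix \ref{app:place}.
\end{proof}

\begin{lemma}\label{lem:triangles}
In the setting of Lemma \ref{lem:place}, $D^+-F$ is a nonnegative combination of directed triangles.
\end{lemma}
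\begin{proof}
See Appendix \ref{app:triangles}.
\end{proof}

\subsection{The capacity region}
\begin{theorem}\label{thm:main}
There is an absolute constant $K_0$ such that the following hold for all $K\ge K_0$.
\begin{itemize}
\item[(a)] $\vol\mathcal L\ge(1-K^{-1/20})\vol\mathcal P$.
\item[(b)] If all gains equal $h$ and $\sqrt K\,h^2P\ge1+h^2P_r$, then
\[
\mathcal C_r\subseteq C(h^2P_r)\mathcal P\qquad\text{and}\qquad
\vol\mathcal C_r\ge(1-K^{-1/20})\vol\big(C(h^2P_r)\mathcal P\big).
\]
\item[(c)] For all nonzero gains, $\mathcal L\subseteq\mathcal D_r\subseteq\mathcal D_g\subseteq\mathcal P$. So each DoF region fills at least a fraction $1-K^{-1/20}$ of $\mathcal P$.
\end{itemize}
\end{theorem}
\begin{proof}
Let $\vec R$ be typical, and decompose it using Lemmas \ref{lem:place} and \ref{lem:triangles}. By \eqref{eq:excess}, the total load is
\[
\sum_{j<k}\min\{R_{jk},R_{kj}\}+\frac23\Big(\sum_{j<k}|D_{jk}|-\frac J\tau\Big)+\frac J\tau\cdot\frac{3+\tau^2}4=\Lambda(\vec R)+\delta J.
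\]
Now fix a user. By (T1), the pairs containing it have total load at most $KL$, and so do the triangles containing it. All product strategies together have load at most $J/\tau=O(K)$. On the other hand, (T3) gives $\Omega(K^2)$ heavy arcs, so $\Lambda(\vec R)=\Omega(K^2)$. The user therefore participates in less than a fraction $K^{-1/2}$ of the load.

It follows from \eqref{eq:delta} and (T1) that
\[
\lambda(\vec R)-\Lambda(\vec R)\le\delta J=O(K^{-0.06}).
\]
By \eqref{eq:ratio} and Lemma \ref{lem:typical}, the volume ratio is at least $(1-1/K)e^{-O(K^{-0.06})}$. This proves (a).

Under the hypotheses of (b), $\underline C=C(h^2P_r)$. In the DoF limit, $\underline C$ and the two factors in Theorem \ref{thm:outer} all equal $C(P)+O_{K,h}(1)$, where the bounded term may depend on $K$ and the gains. Parts (b) and (c) thus follow from (a) and Theorems \ref{thm:outer} and \ref{thm:inner}.
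\end{proof}

For $P=P_r$, the power condition in (b) is $h^2P\ge1/(\sqrt K-1)$. So every fixed positive signal-to-noise ratio is covered once $K$ is large.

\section{Comparison with Known Bounds}\label{sec:compare}

Let $\mathcal I$ be the DoF region obtained by time-sharing the uni-directional strategy and the cyclic strategies of \cite{CS2}, in which a cycle of length $g\ge2$ has load $g-1$. Let $\mathcal O$ be the genie-aided outer bound, defined by $\sum_{i<j}R_{\pi_i\pi_j}\le1$ for all permutations $\pi$.

\begin{corollary}\label{cor:compare}
Let $\mathcal D$ be $\mathcal D_r$ or $\mathcal D_g$, for any nonzero gains. As $K\to\infty$,
\[
\frac{\vol\mathcal I}{\vol\mathcal D}\le K^{O(1)}\Big(\frac{\sqrt3}2\Big)^K,\qquad
\frac{\vol\mathcal D}{\vol\mathcal O}=\Big(\frac{\sqrt3}2+o(1)\Big)^{K(K-1)}.
\]
\end{corollary}
\begin{proof}
See Appendix \ref{app:compare}.
\end{proof}

\begin{remark}
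Theorem 1 of \cite{CS2} states that the permutation bounds give the DoF region whenever the relay has no more antennas than each user. The single-antenna case is included. The proof of our Theorem \ref{thm:outer} applies equally to the complex channels used there, so that statement cannot hold for large $K$.
\end{remark}

\section{Summary}\label{sec:summary}

One inequality, \eqref{eq:main}, describes the capacity region of the symmetric restricted Y-channel up to a fraction $K^{-1/20}$ of its volume, for large $K$ and $\sqrt K\,h^2P\ge1+h^2P_r$. It describes the DoF region in the same sense for all nonzero gains and both types of encoder. Pairs, triangles and product codes suffice.

The result is asymptotic in $K$, and no small value of $K_0$ is claimed. It does not describe every boundary point: for a single message, \eqref{eq:main} is weaker than the cut-set bound. For general encoders or unequal gains, Theorems \ref{thm:outer} and \ref{thm:inner} leave a gap at finite power. For $P=P_r$ this gap is bounded in the power, but it depends on $K$ and on the spread of the gains. Removing that dependence remains open.

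\begin{thebibliography}{99}
\bibitem{Shannon} C. E. Shannon, ``Two-way communication channels,'' in \emph{Proc. 4th Berkeley Symp. Math. Statist. Probab.}, 1961.
\bibitem{Nam} W. Nam, S.-Y. Chung, and Y. H. Lee, ``Capacity of the Gaussian two-way relay channel to within 1/2 bit,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, 2010.
\bibitem{Gunduz} D. G\"und\"uz, A. Yener, A. Goldsmith, and H. V. Poor, ``The multiway relay channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, 2013.
\bibitem{Lee} N. Lee, J.-B. Lim, and J. Chun, ``Degrees of freedom of the MIMO Y channel: Signal space alignment for network coding,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, 2010.
\bibitem{CSA} A. Chaaban, A. Sezgin, and A. S. Avestimehr, ``On the sum capacity of the Y-channel,'' arXiv:1102.2787.
\bibitem{CSA2} A. Chaaban, A. Sezgin, and A. S. Avestimehr, ``Approximate sum-capacity of the Y-channel,'' arXiv:1305.5376.
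\bibitem{CS1} A. Chaaban and A. Sezgin, ``The approximate capacity region of the Gaussian Y-channel,'' arXiv:1310.1732.
\bibitem{Zewail} A. A. Zewail, Y. Mohasseb, M. Nafie, and H. El Gamal, ``The deterministic multicast capacity of 4-node relay networks,'' in \emph{Proc. IEEE ISIT}, 2013.
\bibitem{CS2} A. Chaaban and A. Sezgin, ``Cyclic communication and the inseparability of MIMO multi-way relay channels,'' arXiv:1510.03380.
\bibitem{BarYossef} Z. Bar-Yossef, Y. Birk, T. S. Jayram, and T. Kol, ``Index coding with side information,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, 2011.
\bibitem{Neely} M. J. Neely, A. Saber Tehrani, and Z. Zhang, ``Dynamic index coding for wireless broadcast networks,'' arXiv:1108.1977.
\bibitem{Yu} H. Yu and M. J. Neely, ``Duality codes and the integrality gap bound for index coding,'' arXiv:1307.2295.
\bibitem{Effros} M. Effros, S. El Rouayheb, and M. Langberg, ``An equivalence between network coding and index coding,'' \emph{IEEE Trans. Inf. Theory}, vol. 61, 2015.
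\bibitem{Riis} S. Riis, ``Information flows, graphs and their guessing numbers,'' \emph{Electron. J. Combin.}, vol. 14, 2007.
\bibitem{ZY} Z. Zhang and R. W. Yeung, ``On characterization of entropy function via information inequalities,'' \emph{IEEE Trans. Inf. Theory}, vol. 44, 1998.
\bibitem{HN} G. Harder and M. S. Narasimhan, ``On the cohomology groups of moduli spaces of vector bundles on curves,'' \emph{Math. Ann.}, vol. 212, 1975.
\bibitem{Randriam} H. Randriambololona, ``Harder--Narasimhan theory for linear codes,'' arXiv:1609.00738.
\bibitem{NG} B. Nazer and M. Gastpar, ``Compute-and-forward: Harnessing interference through structured codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, 2011.
\bibitem{Elias} P. Elias, ``Error-free coding,'' \emph{Trans. IRE Prof. Group Inf. Theory}, vol. 4, 1954.
\bibitem{Barber} B. Barber, D. K\"uhn, A. Lo, R. Montgomery, and D. Osthus, ``Fractional clique decompositions of dense graphs and hypergraphs,'' \emph{J. Combin. Theory Ser. B}, vol. 127, 2017.
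\bibitem{BH} A. Barvinok and J. A. Hartigan, ``Maximum entropy Gaussian approximations for the number of integer points and volumes of polytopes,'' \emph{Adv. Appl. Math.}, vol. 45, 2010.
\end{thebibliography}

\appendices

\section{Proof of Lemma \ref{lem:entropy}}\label{app:entropy}

Let $S_v$ be the tuple of variables on all arcs at $v$. It is determined by the leaving arcs. Let $X_{vj}$ be the variable on the arc between $v$ and $j$, or a constant if there is none. All auxiliary variables below are finitely valued and jointly distributed with $X$. We say that $U'$ \emph{refines} $U$ if $U$ is a function of $U'$.

\subsection{Extremal auxiliary variables}
Fix a vertex set $\mathcal S$, a number $s>0$ and an auxiliary variable $U_*$. Among the refinements $U$ of $U_*$, the quantity
\[
\sum_{v\in\mathcal S}H(S_v|U)-sH(X|U)
\]
attains a minimum. Indeed, for each value of $U_*$ we minimize the average of a continuous function over decompositions of the conditional law of $X$. Carath\'eodory's theorem and compactness apply.

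Let $U$ be a minimizer, $U'$ a refinement of $U$, and $j$ a vertex. We claim that
\begin{equation}\label{eq:copy}
1_{\{j\in\mathcal S\}}I(S_j;U'|U)+\sum_{v\in\mathcal S\setminus\{j\}}I(X_{vj};U'|U)\le sI(S_j;U'|U).
\end{equation}
Given $(X,U)$, draw $\tilde U$ from the conditional law of $U'$ given $(S_j,U)$. Then $(S_j,U,\tilde U)$ has the law of $(S_j,U,U')$, and $I(X;\tilde U|U)=I(S_j;U'|U)$. Minimality of $U$ gives $\sum_{v\in\mathcal S}I(S_v;\tilde U|U)\le sI(X;\tilde U|U)$. For $v\ne j$, the variable $X_{vj}$ is part of both $S_v$ and $S_j$, so $I(S_v;\tilde U|U)\ge I(X_{vj};U'|U)$. This proves \eqref{eq:copy}.

As a first application, let $\mathcal S$ contain all vertices, let $1<s<3$, and take $U'=(U,X)$. Summing \eqref{eq:copy} over $j$ gives
\[
2\sum_eH(X_e|U)\le(s-1)\sum_jH(S_j|U)\le(s-1)\sum_eH(X_e|U).
\]
So $U$ determines $X$, and the minimum is zero. Letting $s\to3$, we obtain
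\begin{equation}\label{eq:three}
\sum_vH(S_v|U_*)\ge3H(X|U_*)\qquad\text{for every }U_*.
\end{equation}

\subsection{Reduction to one inequality}
Put $\gamma=\sqrt3/2$. Let $\mathcal A$ be the set of vertices whose entering weight $\sum c_e$ exceeds their leaving weight, and let $\mathcal B$ be its complement. Let $T_v$ be the tuple of variables on arcs from $v$ into $\mathcal A$. Define the following functions of $U$:
\[
a=\sum_{v\in\mathcal A}H(S_v|U),\quad b=\sum_{v\in\mathcal B}H(S_v|U),\quad
p=\sum_{v\in\mathcal A}H(T_v|U),\quad t=\sum_{v\in\mathcal B}H(T_v|U),\quad h=H(X|U).
\]
Let $w$ be the sum of $H(X_e|U)$ over arcs inside $\mathcal A$. Let $x$ be the same sum over arcs between $\mathcal A$ and $\mathcal B$, in either direction. For every $U$,
\[
y_1\triangleq x+p-a-t\ge0,\qquad y_2\triangleq w-p\ge0,\qquad y_3\triangleq a+b-3h\ge0.
\]
The first inequality holds because $a-p$ is bounded by the entropies of the arcs from $\mathcal A$ to $\mathcal B$, and $t$ by those of the arcs from $\mathcal B$ to $\mathcal A$. The second is subadditivity, and the third is \eqref{eq:three}.

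Let $z=(1+\gamma)a-\gamma p+b-\gamma t-3h$. Write $c(\cdot,\cdot)$ for the total weight of the arcs from one set to another. For constant $U$,
\[
z+3h=(1+\gamma)(a-p)+p+(b-t)+(1-\gamma)t\le\sum_ec_e+\gamma c(\mathcal A,\mathcal B)-\gamma c(\mathcal B,\mathcal A)=\sum_ec_e-\gamma J_c.
\]
It remains to prove that $z\ge0$ for constant $U$.

\subsection{A chain of refinements}
Fix an integer $N\ge2$ and put $s_i=3-i/N$. Let $U_{-1}$ be constant. For $0\le i\le2N+1$, let $U_i$ minimize $a-s_ih$ among the refinements of $U_{i-1}$. Finally, let $U_{2N+2}=(U_{2N+1},X)$. Write $\Delta$ for the decrease of a quantity during one step. In every step, $0\le\Delta p\le\Delta a$ and $0\le\Delta t\le\Delta b$.

Consider the step from $U_i$ to $U_{i+1}$ with $0\le i\le2N$, and put $s=s_i\in[1,3]$. Minimality of $U_{i+1}$ and of $U_i$ gives
\[
(s-1/N)\Delta h\le\Delta a\le s\Delta h.
\]
Apply \eqref{eq:copy} with $\mathcal S=\mathcal A$. Summing over $j\in\mathcal B$, and then over $j\in\mathcal A$, gives
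\[
\Delta x\le s\Delta b,\qquad2\Delta w\le(s-1)\Delta a\le s(s-1)\Delta h.
\]
If $s<2$, then $\Delta w=0$. Indeed, adding to $U_i$ an arc variable $X_e$ inside $\mathcal A$ lowers $a$ by at least $2H(X_e|U_i)$ and lowers $h$ by $H(X_e|U_i)$. So $H(X_e|U_i)=0$.

Define
\[
g=\min\Big\{\gamma,\frac{1-\gamma}{s-1}\Big\},\qquad f=(1-\gamma s)^+,
\]
with $g=\gamma$ at $s=1$. Both are nonincreasing in $s$, and $1-f-gs=\gamma-g\ge0$. Then
\begin{align*}
&\Delta z-g\Delta y_1-(\gamma+g)\Delta y_2-f\Delta y_3\\
&\quad=\big[(1-f)\Delta b-g\Delta x-(\gamma-g)\Delta t\big]+(1+\gamma+g-f)\Delta a-(\gamma+g)\Delta w-3(1-f)\Delta h\\
&\quad\ge(\psi(s)-3/N)\Delta h.
\end{align*}
Here the bracket is at least $(\gamma-g)(\Delta b-\Delta t)\ge0$, and
\[
\psi(s)=(1+\gamma+g-f)s-3(1-f)-1_{\{s\ge2\}}\tfrac12(\gamma+g)s(s-1).
\]
Substitution yields
\[
\psi(s)=\begin{cases}
\gamma s(s-1),&1\le s\le1/\gamma,\\
(1+\gamma)(s-1)+\dfrac{1-\gamma}{s-1}-1,&1/\gamma\le s<2,\\
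\frac12(3-s)(s-2)(\gamma-g),&2\le s\le3.
\end{cases}
\]
The middle expression is at least $2\sqrt{1-\gamma^2}-1=0$. Hence $\psi\ge0$, and
\begin{equation}\label{eq:step}
\Delta z\ge\mu_1\Delta y_1+\mu_2\Delta y_2+\mu_3\Delta y_3-\frac3N\Delta h
\end{equation}
holds with $(\mu_1,\mu_2,\mu_3)=(g,\gamma+g,f)$.

In the first step of the chain, $\Delta a\ge3\Delta h$. Thus $\Delta z\ge0$, and \eqref{eq:step} holds with multipliers $(0,0,0)$. Before the last step, $a=0$, because $s_{2N+1}<1$ and adding any undetermined $S_v$ with $v\in\mathcal A$ would lower the objective. Then $p=t=w=x=0$ and $z=y_3$. So \eqref{eq:step} holds in the last step with multipliers $(\gamma,2\gamma,1)$.

Each multiplier is nondecreasing along the chain. Each of $y_1,y_2,y_3$ is nonnegative and ends at zero. Summation by parts shows that the three multiplier terms in \eqref{eq:step} have nonnegative totals. Since $z$ also ends at zero, its initial value is at least $-3H(X)/N$. Letting $N\to\infty$ completes the proof.

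\section{Proof of Lemma \ref{lem:typical}}\label{app:typical}

Change variables from $(R_{jk},R_{kj})$ to $(\min\{R_{jk},R_{kj}\},D_{jk})$, which has Jacobian one. The minima are independent unit exponentials and are independent of $D$. Let $\E_0$ refer to independent $D_{jk}$, $j<k$, with density $\frac13e^{-2|x|/3}$. Put $\kappa=1/(4\sqrt3)$. The actual law of $D$ has density
\[
Z^{-1}\prod_je^{-\kappa|B_j|}\quad\text{relative to }\E_0,\qquad Z=\E_0\prod_je^{-\kappa|B_j|}.
\]
The factor $Z^{-1}$ is too large for a direct comparison with independent variables. We show that the comparison is cheap for the marginals that we need.

\begin{lemma}\label{lem:dom}
Let $1\le|\mathcal W|=w\le\ell$ and $v_0\notin\mathcal W$. Consider the variables $D_{vj}$ with $v\notin\mathcal W$, $j\in\mathcal W$, together with the variables $B_v$ with $v\notin\mathcal W\cup\{v_0\}$. Their joint density is at most $K^{O(w)}$ times the product density in which each $D_{vj}$ has density $\frac13e^{-2|x|/3}$ and each $B_v$ has density $\frac\kappa2e^{-\kappa|x|}$.
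\end{lemma}
\begin{proof}
Number the users outside $\mathcal W$ as $1,\dots,n$, with $v_0=1$ and $n=K-w$. Under $\E_0$, each $D_{jk}$ has characteristic function $\phi(\theta)=(1+\frac94\theta^2)^{-1}$. With $\theta_1=0$, define
\[
\mathcal E=-\sum_{i<j\le n}\ln\phi(\theta_i-\theta_j),\qquad Q=\int e^{-\mathcal E}\,d\theta_2\cdots d\theta_n.
\]
Consider the net flows of users $2,\dots,n$ computed from the traffic outside $\mathcal W$ only. Under $\E_0$ they are independent of the $D_{vj}$ with $j\in\mathcal W$. By Fourier inversion, their joint density is at most $(2\pi)^{-(n-1)}Q$. Drop the factors $e^{-\kappa|B_j|}\le1$ for $j\in\mathcal W\cup\{v_0\}$. The density ratio in the lemma is then at most
\begin{equation}\label{eq:domratio}
Z^{-1}(\pi\kappa)^{-(n-1)}Q.
\end{equation}

We now bound $Z$ from below. The function $e^{-\kappa|x|}$ is the characteristic function of a Cauchy law, so
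\begin{equation}\label{eq:Z}
Z=(\pi\kappa)^{-K}\int_{\mathbb R^K}\prod_j(1+48\theta_j^2)^{-1}\prod_{i<j}\phi(\theta_i-\theta_j)\,d\theta.
\end{equation}
The integrand is positive, and its logarithm is $O(K)$-Lipschitz in each variable. Restrict $\theta_1$ and the variables indexed by $\mathcal W$ to $[0,1/K]$. Replacing them by zero changes the integrand by a factor $e^{O(w)}$. Also $(1+48\theta^2)^{-1}\ge\phi(\theta)^{22}$ by Bernoulli's inequality. Therefore
\[
Z\ge K^{-O(w)}(\pi\kappa)^{-(n-1)}Q\,\big\langle e^{-(w+22)\mathcal E_1}\big\rangle,
\qquad\mathcal E_1=-\sum_{j=2}^n\ln\phi(\theta_j-\theta_1),
\]
where $\langle\cdot\rangle$ is the average under the density $e^{-\mathcal E}/Q$.

The law of the differences $\theta_i-\theta_j$ under this density is invariant under permutations of the users. Hence $\langle\mathcal E_1\rangle=\frac2n\langle\mathcal E\rangle$. Keep only the factors belonging to two edge-disjoint spanning trees of the complete graph, and apply the Cauchy--Schwarz inequality. This gives $\int e^{-\mathcal E/2}\le(\int\phi)^{n-1}=(2\pi/3)^{n-1}$. Restricting the integral to $[0,1/n]^{n-1}$ gives $Q\ge e^{-9/8}n^{-(n-1)}$. By Jensen's inequality,
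\[
\langle\mathcal E\rangle\le2\ln\langle e^{\mathcal E/2}\rangle=O(n\ln n).
\]
So $\langle\mathcal E_1\rangle=O(\ln K)$. A second use of Jensen's inequality gives $\langle e^{-(w+22)\mathcal E_1}\rangle\ge K^{-O(w)}$. Thus \eqref{eq:domratio} is at most $K^{O(w)}$.
\end{proof}

By Lemma \ref{lem:dom} with $w=1$, the probability that some $|D_{uv}|$ or $|B_u|$ exceeds $L$ is $K^{O(1)}e^{-\kappa L}$. The minima obey the same bound.

Each remaining condition concerns a sum over users outside a set $\mathcal W$; for $J=\sum_vB_v^+$, take any singleton. Truncate the variables at $L$, and omit the terms indexed by $\mathcal W\cup\{v_0\}$. Outside the event just bounded, this changes a sum by at most $(\ell+1)L^2$. Under the product law of Lemma \ref{lem:dom}, the remaining terms are independent and lie in $[0,L^2]$. Moreover,
\[
\Pr\{D_{vj}\ge0.06\}=\rho,\qquad\E D_{vj}^+=\tfrac34,\qquad\E B_v^+=\E B_v^-=2\sqrt3.
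\]
So the expected sums are the stated values up to a relative error $o(\eta)$, and by \eqref{eq:rho} they are $\Omega(K^{0.55})$. The Chernoff bound gives failure probability at most
\[
2\exp\big(-\Omega(\eta^2K^{0.55}/L^2)\big)\le\exp(-K^{0.3})
\]
for each sum. The density ratio and the number of conditions are both $K^{O(\ell)}=e^{O(\ln^2K)}$. A union bound completes the proof.

\section{Proof of Lemma \ref{lem:place}}\label{app:place}

Define probability distributions $\mu(v)=B_v^+/J$ and $\nu(v)=B_v^-/J$. They have disjoint supports, and by (T1) all their values are at most $L/K$. We construct a random placement that uses only heavy arcs, in which each $p_i$ has law exactly $\mu$ and each $q_j$ has law exactly $\nu$.

\subsection{Choice of $\vec q=(q_1,\dots,q_\ell)$}
Restrict the product measure $\nu^{\otimes\ell}$ to tuples of distinct users, and multiply it by $1-1/K$. The part removed has mass $\epsilon\in[1/K,(1+\ell^2L)/K]$. By symmetry it has the same marginal $\nu'$ in every coordinate, and $\nu'(v)\le\nu(v)(1+\ell^2L)/K$. Hence $\nu'(v)/\epsilon\le1/\ell$ for large $K$.

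The vector $\ell\nu'/\epsilon$ thus has entries in $[0,1]$ and sum $\ell$. It is therefore a convex combination of indicator vectors of $\ell$-element sets. Order such a random set uniformly, and use it with mass $\epsilon$ in place of the part removed. The resulting $\vec q$ has distinct entries and marginals $\nu$. Its law is within total variation distance $\epsilon$ of $\nu^{\otimes\ell}$.

\subsection{Choice of $p_i$}
Fix $i$. Let $\mathcal N_i(\vec q)$ consist of the users $v$ that have a heavy arc $v\to q_j$ when $G_{ij}=1$ and a heavy arc $q_j\to v$ when $G_{ij}=0$. By (T1) and (T3), $\mu(\mathcal N_i(\vec q))=\rho^\ell(1+O(\eta))$. Put
\[
\chi(v,\vec q)=\frac{1_{\{v\in\mathcal N_i(\vec q)\}}}{\mu(\mathcal N_i(\vec q))},\qquad
\xi(v)=\E\,\chi(v,\vec q),\qquad\xi(v,v')=\E\,\chi(v,\vec q)\chi(v',\vec q).
\]
Under $\nu^{\otimes\ell}$, condition (T3) with $\mathcal W=\{v\}$ shows that $v\in\mathcal N_i(\vec q)$ has probability $\rho^\ell(1+O(\ell\eta))$. With $\mathcal W=\{v,v'\}$, it shows that two distinct users both belong with probability $\rho^{2\ell}(1+O(\ell\eta))$. By \eqref{eq:rho}, $\epsilon=o(\rho^{2\ell})$. So $\xi(v)$ and $\xi(v,v')$ are $1+o(1)$, uniformly in $v\ne v'$.

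Given $\vec q$, choose $p_i=v$ with probability
\begin{equation}\label{eq:kernel}
\mu(v)\chi(v,\vec q)\Big[1-\sum_{v'\ne v}\mu(v')\chi(v',\vec q)\frac{\xi(v)-\xi(v')}{\xi(v,v')}\Big].
\end{equation}
Since $\sum_v\mu(v)\chi(v,\vec q)=1$, the bracket is $1+o(1)$. The correction terms are antisymmetric in $v$ and $v'$, so the numbers \eqref{eq:kernel} sum to one. Their average over $\vec q$ is
\[
\mu(v)\Big[\xi(v)-\sum_{v'}\mu(v')\big(\xi(v)-\xi(v')\big)\Big]=\mu(v)\sum_{v'}\mu(v')\xi(v')=\mu(v).
\]
Thus $p_i$ has law $\mu$. Make these choices independently for each $i$, given $\vec q$.

\subsection{The resulting traffic}
Let $F$ be $J/\tau$ times the expected rate vector of the placement. It uses only heavy arcs and has total rate $J/\tau$. Its net flow at $v$ is $J(\mu(v)-\nu(v))=B_v$. By \eqref{eq:kernel}, $\Pr\{p_i=v,q_j=v'\}\le2\rho^{-\ell}\mu(v)\nu(v')$. So the rate on any arc is at most
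\[
\frac J\tau\cdot2\rho^{-\ell}\frac{L^2}{K^2}=O(L^2K^{-0.55})\le K^{-1/2}.
\]

\section{Proof of Lemma \ref{lem:triangles}}\label{app:triangles}

We work with real functions on the arcs. The symbol $uv$ denotes the indicator of the arc $u\to v$, and $[u,v,w]=uv+vw+wu$ denotes a directed triangle. The function $D^+-F$ has zero net flows and equals $D^+(1+O(K^{-1/2}))$ on every arc.

Give each directed triangle $[u,v,w]$ the initial weight $\zeta D_{uv}D_{vw}D_{wu}$. Choose $\zeta$ so that the total weight placed on the arcs equals that of $D^+-F$. By (T2), $\zeta=\frac{16}{9K}(1+O(\eta))$. The residual $E$, obtained by subtracting these triangles from $D^+-F$, has zero net flows and satisfies
\[
\sum_eE_e=0,\qquad|E_e|=O(\eta)D_e.
\]
We will write $E$ as a signed combination of directed triangles, with coefficients that are $o(1)$ times the initial weights. This proves the lemma.

Below, to \emph{choose} a user with prescribed arcs means to choose it uniformly among the users for which these arcs are heavy. At most four arcs are prescribed at a time. By (T3), there are always at least $K/20$ candidates.

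\subsection{Removing the vertex sums}
Let $s(v)$ be the sum of $E$ over the arcs leaving $v$. It is also the sum over the arcs entering $v$. We have $|s(v)|=O(\eta LK)$ and $\sum_vs(v)=0$.

For each ordered pair $v\ne v'$, choose $x$ with $v,v'\to x$, and then $y$ with $x\to y\to v,v'$. Subtract from $E$ the expectation of
\[
\frac{s(v)}K\big([v,x,y]-[v',x,y]\big).
\]
This changes the leaving and entering sums only at $v$ and $v'$. In total, both sums at $v$ decrease by $\sum_{v'}(s(v)-s(v'))/K=s(v)$, so they become zero.

Only triangles with three heavy arcs are used, each with total coefficient $O(\eta L/K)$. Each heavy arc changes by $O(\eta L)$. The new residual, still called $E$, satisfies $|E_e|=O(\eta L)D_e$.

\subsection{Removing the remaining residual}
Consider an alternating four-cycle $ab-a'b+a'b'-ab'$. Choosing $y$ with $b,b'\to y\to a,a'$ writes it as
\begin{equation}\label{eq:cone}
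[a,b,y]-[a',b,y]+[a',b',y]-[a,b',y].
\end{equation}
The prescriptions are consistent, since each of $a,a'$ has an arc to each of $b,b'$ and is therefore different from both.

For each arc $u\to v$, make the following choices in order:
\begin{itemize}
\item a uniform user $u'$, and $v'$ with $u'\to v'$;
\item $x$ with $x\to v,v'$, and $x'$ with $u,u'\to x'$;
\item $z$ with $z\to v,v',x'$.
\end{itemize}
Define $\Gamma_{uv}=uv-xv+xv'-u'v'+u'x'-ux'$. Then
\[
\Gamma_{uv}=(uv-zv+zx'-ux')+(zv-xv+xv'-zv')+(zv'-u'v'+u'x'-zx').
\]
Applying \eqref{eq:cone} to each parenthesis writes $\Gamma_{uv}$ as a signed sum of twelve directed triangles. These identities remain valid if some of the chosen users coincide.

The expectation of $\Gamma_{uv}-uv$ is a function depending only on $u$ plus a function depending only on $v$. All leaving and entering sums of $E$ vanish, so
\[
E=\sum_{u\to v}E_{uv}\,\E\,\Gamma_{uv}.
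\]

It remains to bound the coefficient of a fixed triangle in this representation. Given all earlier choices, each chosen user takes any specified value with probability at most $20/K$. There are three kinds of positions among the twelve.
\begin{itemize}
\item One position contains both $u$ and $v$. Its other two arcs are heavy, and it contributes $O(\eta L)D_{uv}/K$.
\item A position containing exactly one of $u,v$ has three heavy arcs. It contributes $K\cdot O(\eta L^2)K^{-2}$.
\item A position containing neither has three heavy arcs. It contributes $K^2\cdot O(\eta L^2)K^{-3}$.
\end{itemize}
The initial weight is $\Omega(D_{uv}/K)$ in the first case and $\Omega(1/K)$ in the other two. So all corrections together are $O(\eta L^2)=o(1)$ times the initial weights, as required.

\section{Proof of Corollary \ref{cor:compare}}\label{app:compare}

By Theorem \ref{thm:main}(c), we may replace $\mathcal D$ by $\mathcal P$.

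Let $\Lambda'$ be \eqref{eq:Lambda} with $J/3$ in place of $J/(2\sqrt3)$. This function is convex and homogeneous. It is at most the load on a single arc and on every cycle, so $\mathcal I\subseteq\{\Lambda'\le1\}$. As in \eqref{eq:ratio}, and then by Lemma \ref{lem:dom} with $w=1$,
\[
\frac{\vol\mathcal I}{\vol\mathcal P}\le\E\,e^{-(1/6-\kappa)\sum_j|B_j|}\le K^{O(1)}(6\kappa)^{K-2}.
\]
Since $6\kappa=\sqrt3/2$, the first claim follows.

Next, $d!\vol\mathcal P=3^{d/2}Z$. We have $Z\le1$, and restricting \eqref{eq:Z} to $[0,1/K]^K$ gives $Z\ge K^{-O(K)}$. Hence $d!\vol\mathcal P=(\sqrt3+o(1))^d$.

The region $\mathcal O$ is given by $R_\Sigma/2+\Theta\le1$, where $\Theta=\frac12\max_\pi\sum_{i<j}D_{\pi_i\pi_j}\ge0$. Therefore $d!\vol\mathcal O=2^d\,\E e^{-\Theta}$, where the rates are now independent exponentials of mean 2. For each of the $K!$ permutations, the sum consists of $d/2$ independent Laplace variables. The exponential moment bound for a maximum gives $\E\Theta=O(K^{3/2}\sqrt{\ln K})=o(d)$. By Jensen's inequality, $e^{-o(d)}\le\E e^{-\Theta}\le1$. So $d!\vol\mathcal O=(2+o(1))^d$, which proves the second claim.

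\end{document}
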